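# The Worst-Case Rank of the Semidefinite Relaxation of Optimal Power Flow in Unbalanced Multiphase Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest rank that can be forced on the semidefinite relaxation of optimal power flow in a tree network with $m$ phases per bus, wye connections, a linear cost, and box limits on voltage magnitudes and injections. For $m\ge3$ this rank is exactly $m+\lfloor\sqrt{2m-1}\rfloor$, hence five for three phases, whereas the treewidth bound is $2m$. A single adjacent pair of critical buses suffices to attain it, even with passive, arbitrarily weakly coupled lines and no lower limits on injections.

## I. Introduction

The semidefinite programming (SDP) relaxation of optimal power flow (OPF) is exact when it has an optimal solution of rank 1. On single-phase trees this holds under sign conditions, for example with nonnegative costs and no lower limits on injections [2], [3], and it can fail otherwise [4]. The relaxation was carried over to unbalanced multiphase networks in [5], [6]. Zhou, Chen and Low [1] proposed an exactness condition for that setting: critical buses, which carry a cost or a tight injection limit, should not be adjacent. A later condition [7] concerns penalized losses and weakly coupled conductances.

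The analysis in [1] depends on each line having at most one critical end, and it gives no information otherwise. To our knowledge, the best published rank bound for general $m$-phase trees is $2m$, which follows from treewidth [8], [9]. The sparsity graph cannot give more, because a fully coupled line is a clique on $2m$ bus-phase pairs. Rank $m$ is known for real programs on this graph when only diagonal entries are constrained [10, Theorem 3.11], but that excludes injection limits.

In this paper, we find the best rank guarantee that survives when critical buses may be adjacent. For $m\ge3$, every feasible relaxation has an optimal solution of rank at most $m+\lfloor\sqrt{2m-1}\rfloor$. We construct instances whose unique solution has exactly this rank. They satisfy the hypotheses of [1, Theorem 2], except for non-adjacency on one line. No theorem of [1] is used. In fact, Section VI shows that its exactness theorems do not hold as stated.

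## II. System Model

### A. Network Structure

We use the model of [1]. The network is a tree with slack bus $0$, and each bus has $m$ wye-connected phases. Line $j\sim k$ has an invertible admittance $y_{jk}=y_{kj}\in\mathbb C^{m\times m}$. We call a line *passive* if $y_{jk}=G-\mathrm iB$ with $G$ and $B$ real, symmetric and positive definite. Such a line is reciprocal, lossy and inductive.

Let $V$ stack the bus voltages $V_j\in\mathbb C^m$. The injections are linear in the $m\times m$ blocks of $W=VV^{\mathsf H}$:
$$
s_j(W)=\sum_{k\sim j}\operatorname{diag}\big((W_{jj}-W_{jk})\,y_{jk}^{\mathsf H}\big).\tag{1}
$$

### B. Optimal Power Flow

Inequalities between complex numbers apply to the real and imaginary parts separately. The relaxation is
$$
\begin{aligned}
\min_{W\succeq0}\quad&\sum_{j,\phi}\operatorname{Re}\big(\overline{c_j^\phi}\,s_j^\phi(W)\big)\\
\text{s.t.}\quad&(\underline V_j^\phi)^2\le (W_{jj})_{\phi\phi}\le(\overline V_j^\phi)^2,\\
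&s_{j,\min}^\phi\le s_j^\phi(W)\le s_{j,\max}^\phi,\\
&W_{00}=V_{\rm ref}V_{\rm ref}^{\mathsf H}.
\end{aligned}\tag{2}
$$
The real and imaginary parts of $c_j^\phi$ are the prices of real and reactive power. Voltage limits are positive and finite, so the feasible set is compact. Injection limits may be infinite. OPF is (2) with the added constraint $\operatorname{rank}W=1$.

**Definition 1.** The *worst-case rank* $\rho(m)$ is the least integer such that every feasible $m$-phase instance of (2) has an optimal solution of rank at most $\rho(m)$.

## III. Rank Reduction for Contractions

We first study the matrix problem that arises on one line. A *contraction* is a matrix $K\in\mathbb C^{m\times m}$ with spectral norm $\|K\|\le1$. Its *defect* is $\operatorname{rank}(I-K^{\mathsf H}K)$, the number of singular values below 1.

### A. General Constraints

The next lemma adapts Pataki's dimension count [11] and Barvinok's topological refinement [12] to contractions.

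**Lemma 1.** Let $\mathcal L\subseteq\mathbb C^{m\times m}$ be a complex affine subspace of codimension at most $\nu$ that contains a contraction. Let $r$ be the least defect of a contraction in $\mathcal L$. Then $r^2\le\nu$. If $0<r<m$, then $r^2\le\nu-1$.

*Proof.* Assume $r>0$, and let $\mathcal L_0$ be the direction space of $\mathcal L$. Take any contraction $K\in\mathcal L$ of defect $r$. In its singular bases, $K=I_{m-r}\oplus K'$ with $\|K'\|<1$. Put $\mathcal Z_K=\{0\oplus Z:Z\in\mathbb C^{r\times r}\}$. Then
$$
\mathcal L_0\cap\mathcal Z_K=\{0\},\tag{3}
$$
since otherwise we could move within $\mathcal L$ until $\|K'+tZ\|=1$, which lowers the defect. Hence $r^2\le\nu$.

Suppose $r^2=\nu$ and $r<m$. Restricting to matrices of the form $I_{m-r-1}\oplus K''$, we may assume $m=r+1$. By (3), $\mathbb C^{m\times m}=\mathcal L_0\oplus\mathcal Z_K$, so $\dim_{\mathbb C}\mathcal L_0=2r+1$. Moreover, $\mathcal L_0$ contains a matrix $(-1)\oplus Z$. Adding a small positive multiple of it to $K$ gives a point of $\mathcal L$ with norm below 1. Therefore $\mathcal S=\{K\in\mathcal L:\|K\|=1\}$ is homeomorphic to the sphere $S^{4r+1}$.

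Every $K\in\mathcal S$ has defect exactly $r$, so its top singular value is simple. Its top singular vectors $u,v$ thus define a continuous map $K\mapsto uv^{\mathsf H}$ into
$$
\mathcal R=\{uv^{\mathsf H}:\|u\|=\|v\|=1\}\cong(S^{2r+1}\times S^{2r+1})/S^1 .
$$
Two matrices with the same image differ by an element of $\mathcal L_0\cap\mathcal Z_K$, so the map is injective. Since $\mathcal R$ is a connected manifold of dimension $4r+1$, invariance of domain makes the map a homeomorphism. However, the homotopy exact sequence of the circle bundle gives $\pi_2(\mathcal R)=\mathbb Z$, while $\pi_2(S^{4r+1})=0$. This is a contradiction. ∎

### B. Rank-One Constraints

**Lemma 2.** If some contraction satisfies $p_i^{\mathsf H}Kq_i=b_i$ for $i=1,\dots,\nu$, where $p_i,q_i\in\mathbb C^m$, then one with defect at most $\max\{0,\nu-m+1\}$ does.

*Proof.* Adding trivial constraints if needed, assume $\nu\ge m-1$. Put $g=\nu-m+1$, and assume $g<m$, as otherwise there is nothing to prove. Apply Gram–Schmidt to $q_1,q_2,\dots$ and to $p_\nu,p_{\nu-1},\dots$. This gives orthonormal bases in which $q_i$ is supported on indices at most $i$, and $p_i$ on indices at least $i-g+1$. Entry $(a,b)$ of each $p_iq_i^{\mathsf H}$ then vanishes whenever $b\ge a+g$.

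Let $F=\sum_{a=1}^{m-g}e_ae_{a+g}^{\mathsf T}$. Every matrix $M=F+\sum_i\lambda_ip_iq_i^{\mathsf H}$ has a triangular submatrix of order $m-g$ with unit diagonal. So $\operatorname{rank}M\ge m-g$.

Suppose first that some solution has norm below 1. Let $K$ maximize $\operatorname{Re}\operatorname{tr}(F^{\mathsf H}K)$ among the contractions that satisfy the constraints. By Lagrange duality, $K$ maximizes $\operatorname{Re}\operatorname{tr}(M^{\mathsf H}K)$ over all contractions for one such $M$. Then $Kv=u$ for every pair of singular vectors $u,v$ of $M$ with positive singular value, so $K$ has defect at most $g$.

In general, replace each $b_i$ by $(1-t)b_i$ and let $t\downarrow0$. The contractions of defect at most $g$ form a compact set, so a limit point proves the claim. ∎

## IV. Rank Bounds

### A. Notation

A bus-phase pair is *relevant* if it has a nonzero cost or a finite injection limit. Let $\nu\le2m$ be the largest number of relevant pairs at the two ends of a line. Following [1], a bus is *critical* if it has a nonzero cost or an injection limit that is tight at the optimum.

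### B. Main Results

**Theorem 1.** Let $m\ge3$, and suppose (2) is feasible. If $\nu<m$, then (2) has an optimal solution of rank at most $m$. Otherwise it has one of rank at most
$$
m+\min\big\{\nu-m+1,\ \lfloor\sqrt{\nu-1}\rfloor\big\}\ \le\ m+\lfloor\sqrt{2m-1}\rfloor .
$$

For three phases, the bound is 3 when $\nu\le2$, 4 when $\nu\in\{3,4\}$, and 5 when $\nu\in\{5,6\}$. The next theorem shows that the overall bound is attained.

**Theorem 2.** Let $m\ge2$ and $\varepsilon>0$. Fix $V_{\rm ref}$ and common voltage limits with $0<\underline V<|V_{\rm ref}^\phi|<\overline V$ for all $\phi$. There is an instance on a tree with $4m+3$ buses such that:

1. Each line is passive and satisfies $\|y_{jk}-\beta I\|\le\varepsilon|\beta|$ for some scalar $\beta$ depending on the line.
2. All prices are nonnegative, and no injection has a lower limit.
3. Only three buses have costs or injection limits, and only two of them are adjacent.
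4. OPF has a feasible point at which every inequality is strict.
5. Problem (2) has a unique optimal solution, and its rank is $m+\lfloor\sqrt{2m-1}\rfloor$.

Property 2 implies the sign condition A5 of [1], and property 4 implies its strict feasibility condition A1. With passive diagonal admittances, property 2 would give exactness by the single-phase theory [2], [3].

**Corollary 1.** $\rho(1)=2$, $\rho(2)=4$, and $\rho(m)=m+\lfloor\sqrt{2m-1}\rfloor$ for all $m\ge3$.

**Corollary 2.** In Theorem 2, every optimal solution still has rank at least $m+\lfloor\sqrt{2m-1}\rfloor$ after any sufficiently small change of the admittances, prices and finite limits.

## V. Proof of Rank Bounds

### A. Review

The argument in [1] uses a dual matrix whose block on each line is invertible. On a line with two critical ends, that block can be singular. For the upper bound we therefore work in the primal, reducing the rank line by line and gluing the results, as in [10].

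For the lower bound, we design a line whose dual block has nullity $r$ and whose injections determine the $r^2$ entries left free. Two stars then force rank $m$ at each end of this line.

We write $W=UU^{\mathsf H}$ with block rows $U_j$, and $\operatorname{Herm}M=(M+M^{\mathsf H})/2$. By (1), if bus $j$ has prices $D=\operatorname{diag}(d_\phi)$, then line $j\sim k$ contributes
$$
\operatorname{Re}\operatorname{tr}\big(U_j^{\mathsf H}Dy_{jk}(U_j-U_k)\big)\tag{4}
$$
to $\sum_\phi\operatorname{Re}(\bar d_\phi s_j^\phi)$.

### B. Proof of Theorem 1

Let $W$ be optimal. On each line, $W_{jk}=W_{jj}^{1/2}KW_{kk}^{1/2}$ for some contraction $K$ [13, §7.7]. This block enters $s_j^\phi$ only through $(W_{jk}y_{jk}^{\mathsf H})_{\phi\phi}$. It enters $s_k^\phi$ only through the conjugate of $(y_{jk}W_{jk})_{\phi\phi}$. Both quantities have the form $p^{\mathsf H}Kq$.

Fix these quantities for the relevant pairs, which gives at most $\nu$ constraints on $K$. Let $K_{jk}$ be a contraction of least defect that satisfies them, and let $r$ be the largest of these defects over all lines. Lemma 1 excludes $r=m$, because $\nu\le2m<m^2$. Lemmas 1 and 2 then give $r=0$ if $\nu<m$, and $r\le\min\{\nu-m+1,\lfloor\sqrt{\nu-1}\rfloor\}$ otherwise.

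We build matrices $Q_j\in\mathbb C^{m\times(m+r)}$ with orthonormal rows, starting from any $Q_0$. For a child $k$ of $j$, let $Q_j^\perp$ complete $Q_j$ to a unitary matrix. Write $I-K_{jk}^{\mathsf H}K_{jk}=FF^{\mathsf H}$ with $F\in\mathbb C^{m\times r}$, and set
$$
Q_k=K_{jk}^{\mathsf H}Q_j+FQ_j^\perp .
$$
Then $Q_kQ_k^{\mathsf H}=I$ and $Q_jQ_k^{\mathsf H}=K_{jk}$.

The block rows $U_j=W_{jj}^{1/2}Q_j$ define a matrix of rank at most $m+r$. It has the same diagonal blocks and relevant injections as $W$, so it is optimal. ∎

### C. The Critical Line

**Lemma 3.** Let $m\ge2$, $r=\lfloor\sqrt{2m-1}\rfloor$ and $\varepsilon>0$. There are a positive diagonal matrix $\Delta=\operatorname{diag}(\delta_\phi)$ and a passive admittance $\tilde y$, with $\|\tilde y+\mathrm itI\|\le\varepsilon t$ for some $t>0$, such that:

(a) $H=\operatorname{Herm}(\Delta\tilde y)$ is positive semidefinite with nullity $r$.

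(b) The only Hermitian $X$ with $HX=0$ and $\operatorname{diag}(\tilde yX)=0$ is $X=0$.

*Proof.* **Step 1: choice of $H$.** We have $m-r\ge1$ and $m-r\ge(r-1)^2/2$. Define $Z\in\mathbb C^{r\times(m-r)}$ with columns $z=a+\mathrm ib$ of three types.

- Type I: for each $1\le p<q\le r-1$, take $a=e_p$ and $b=e_p+e_q$.
- Type II: partition $\{1,\dots,r-1\}$ into pairs $(p,q)$ and at most one singleton $p$. For each part, take $a=e_p+e_r$ and $b=e_q+e_r$, where $e_q=0$ for the singleton.
- Type III: fill any remaining columns with $a=e_r$ and $b=0$.

Types I and II use $\binom{r-1}2+\lceil(r-1)/2\rceil=\lceil(r-1)^2/2\rceil\le m-r$ columns. Put
$$
H=\begin{bmatrix}I&-Z^{\mathsf H}\\-Z&ZZ^{\mathsf H}\end{bmatrix}\succeq0 .
$$
This matrix has nullity $r$. Its diagonal is positive because no row of $Z$ vanishes.

We claim that a Hermitian $X$ with $HX=0$ must vanish if, for all $\phi$,
$$
X_{\phi\phi}=0,\qquad\sum_{\psi>\phi}\operatorname{Im}H_{\phi\psi}\operatorname{Im}X_{\phi\psi}=0 .\tag{5}
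$$
Indeed, $HX=0$ gives $X=[Z\ \ I]^{\mathsf H}(S+\mathrm iA)[Z\ \ I]$ for real $r\times r$ matrices $S=S^{\mathsf T}$ and $A=-A^{\mathsf T}$. For the phase belonging to a column $a+\mathrm ib$, the two equations in (5) read
$$
a^{\mathsf T}Sa+b^{\mathsf T}Sb-2a^{\mathsf T}Ab=0,\qquad a^{\mathsf T}Ab-b^{\mathsf T}Sb=0 .
$$
Hence $a^{\mathsf T}Sa=b^{\mathsf T}Sb=a^{\mathsf T}Ab$ for every column. The last $r$ phases give $S_{pp}=0$. The type I columns then give $S_{pq}=A_{pq}=0$ for $p<q\le r-1$.

For $p<r$, the second equation in (5) at phase $m-r+p$ now reduces to $\operatorname{Im}(ZZ^{\mathsf H})_{pr}A_{pr}=0$. Exactly one column, of type II, contributes to $\operatorname{Im}(ZZ^{\mathsf H})_{pr}$, and it contributes $\pm1$. Thus $A=0$. Finally, the type II columns give $S_{pr}=0$ for all $p<r$. This proves the claim.

**Step 2: choice of $\tilde y$.** Let $\delta_\phi=1+\kappa^\phi$ with $0<\kappa<1$, where $\kappa^\phi$ is a power. Define $\tilde y=G-\mathrm iB$ by
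$$
G_{\phi\psi}=\frac{2\operatorname{Re}H_{\phi\psi}}{\delta_\phi+\delta_\psi},\qquad
B_{\phi\psi}=-\frac{2\operatorname{Im}H_{\phi\psi}}{\delta_\phi-\delta_\psi}\ \ (\phi\ne\psi),\qquad B_{\phi\phi}=t .
$$
Both matrices are symmetric, and $\operatorname{Herm}(\Delta\tilde y)=H$. The matrix $G$ is the entrywise product of a positive definite Cauchy matrix with $\operatorname{Re}H$, which is positive semidefinite with positive diagonal. So $G\succ0$ [13, §7.5].

For Hermitian $X$,
$$
\frac{\kappa^\phi}2\operatorname{Re}(\tilde yX)_{\phi\phi}
=\sum_\psi\frac{\kappa^\phi\operatorname{Re}H_{\phi\psi}\operatorname{Re}X_{\phi\psi}}{\delta_\phi+\delta_\psi}
+\sum_{\psi\ne\phi}\frac{\kappa^\phi\operatorname{Im}H_{\phi\psi}\operatorname{Im}X_{\phi\psi}}{\kappa^\phi-\kappa^\psi}.
$$
This expression does not depend on $t$, and it tends to the sum in (5) as $\kappa\downarrow0$. Injectivity of a linear map is an open condition. We can therefore fix $\kappa$ so that $X\mapsto(\operatorname{diag}X,\ \operatorname{Re}\operatorname{diag}(\tilde yX))$ is injective on the Hermitian solutions of $HX=0$.

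Next, $-t^{-1}\operatorname{Im}(\tilde yX)_{\phi\phi}\to X_{\phi\phi}$ as $t\to\infty$, so (b) holds for large $t$. Large $t$ also gives $B\succ0$ and $\|\tilde y+\mathrm itI\|\le\varepsilon t$. ∎

### D. A Star That Forces Rank $m$

Normalize $\overline V=1$. Fix a positive diagonal $\Delta$, a number $0<\tau<1/2$ and a small $\eta>0$. Set
$$
\zeta=1+\mathrm i\tau,\quad d_\phi=\zeta\delta_\phi,\quad y_\circ=\frac{1-2\mathrm i}{\zeta},\quad\xi=\eta(1+\mathrm i),\quad\omega=\frac{1+2\mathrm i}{\sqrt5}.
$$
For $\mu=1,\dots,m$, let $J_\mu$ have entry 1 at $(\phi,\psi)$ if $\phi\ne\psi$ and $\phi+\psi\equiv\mu\pmod m$, and entry 0 elsewhere. Each $J_\mu$ describes a matching of phases, and each pair of distinct phases lies in exactly one of these matchings.

A *star* consists of a hub $h$ and $2m$ satellites $\ell=(\mu,\pm)$, joined to the hub by lines $y_\ell=y_\circ(I\pm\xi J_\mu)$. These lines are passive for small $\eta$. Let $\sigma_h(W)$ be their contribution to $s_h(W)$, and put $P_h(W)=\sum_\phi\operatorname{Re}(\bar d_\phi\sigma_h^\phi)$.

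**Lemma 4.** For small $\eta>0$ there are a constant $P^*$ and invertible matrices $T_\ell$ with unit-norm rows such that $P_h(W)\ge P^*$ for all $W\succeq0$ with diagonal entries at most 1. Equality holds if and only if
$$
W_{hh}=I,\qquad U_\ell=T_\ell U_h\ \text{ for every satellite }\ell .\tag{6}
$$
In that case $\sigma_h(W)$ is a fixed vector $\sigma^*=\sigma^0+O(\eta^2)$, where $\sigma^0=2m\,\bar y_\circ(1-\bar\omega)\mathbf 1$.

*Proof.* Let $M_\ell=\zeta\Delta y_\ell$, and let $\Sigma_\ell$ be the diagonal matrix of its column norms. Set
$$
T_\ell=\Sigma_\ell^{-1}M_\ell^{\mathsf H},\qquad R_\ell=\operatorname{Herm}M_\ell-\tfrac12M_\ell\Sigma_\ell^{-1}M_\ell^{\mathsf H}.
$$
The off-diagonal entries of $R_{(\mu,\pm)}$ are supported on the matching $J_\mu$ and have opposite signs for the two satellites. Hence $\Lambda=-\sum_\ell R_\ell$ is diagonal. At $\eta=0$ it equals $2m(\sqrt5/2-1)\Delta$, so $\Lambda\succ0$ for small $\eta$.

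Completing the square in (4) gives
$$
P_h=\tfrac12\sum_\ell\big\|\Sigma_\ell^{1/2}(U_\ell-T_\ell U_h)\big\|_F^2-\tfrac12\sum_\ell\operatorname{tr}(\Sigma_\ell W_{\ell\ell})-\operatorname{tr}(\Lambda W_{hh}).
$$
Thus $P_h\ge P^*:=-\frac12\sum_\ell\operatorname{tr}\Sigma_\ell-\operatorname{tr}\Lambda$. Equality holds exactly when $U_\ell=T_\ell U_h$ for all $\ell$ and all diagonal entries of $W$ on the star equal 1. Condition (6) implies this.

Conversely, suppose equality holds, and let $J_\mu$ match $\phi$ with $\psi$. For $\ell=(\mu,+)$,
$$
M_\ell e_\phi=(1-2\mathrm i)(\delta_\phi e_\phi+\xi\delta_\psi e_\psi).
$$
The equation $(T_\ell W_{hh}T_\ell^{\mathsf H})_{\phi\phi}=1$ therefore says $\operatorname{Re}(\xi(W_{hh})_{\phi\psi})=0$. Exchanging $\phi$ and $\psi$ gives $\operatorname{Re}(\bar\xi(W_{hh})_{\phi\psi})=0$. Hence $(W_{hh})_{\phi\psi}=0$, which proves (6).

Under (6), $\sigma_h=\sum_\ell\operatorname{diag}((I-T_\ell^{\mathsf H})y_\ell^{\mathsf H})$. This is a smooth, even function of $\eta$. At $\eta=0$ we have $T_\ell=\omega I$, and the value is $\sigma^0$. ∎

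### E. Proof of Theorem 2

Take $\Delta,\tilde y,H,r$ from Lemma 3, and let $\Pi$ be the orthogonal projector onto $\ker H$. Choose $\tau$ small enough that $\tilde y/\zeta$ is passive. We will then choose $\eta$ small, $\gamma>0$ large and $\theta\in(0,1)$ small, in that order.

**The instance.** Take two stars with hubs 1 and 2, and join the hubs by $y_{12}=\gamma\tilde y/\zeta$. Attach bus 0 to one satellite $\ell_0$ of hub 1 by the line $y_\circ I$.

Define $W^*$ by choosing $U_1,U_2$ with
$$
W^*_{11}=W^*_{22}=I,\qquad W^*_{12}=I-\theta\Pi ,
$$
and setting $U_\ell=T_\ell U_h$ on both stars. Let $w$ be the first row of $U_{\ell_0}$. Set $U_0=\chi V_{\rm ref}w$, where $|\chi|=1$ and $\chi V_{\rm ref}^1\bar y_\circ$ is real and positive. Then
$$
\operatorname{rank}W^*=m+\operatorname{rank}\big(I-(I-\theta\Pi)^2\big)=m+r .
$$
Both hubs have injection $s^*=\sigma^*+\theta\operatorname{diag}(\Pi y_{12}^{\mathsf H})$ at $W^*$.

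The cost is $\operatorname{Re}s_0^1+\operatorname{Re}(\bar d_1s_1^1)$. The only injection limits are
$$
s_j^\phi\le (s^*)^\phi\qquad\text{for }j\in\{1,2\},\ (j,\phi)\ne(1,1).\tag{7}
$$
The matrix $W^*$ is feasible, and properties 1–3 hold for small $\eta$.

**Optimality.** Each $d_\phi$ has positive real and imaginary parts. For feasible $W$, adding the terms $\operatorname{Re}\big(\bar d_\phi(s_j^\phi-(s^*)^\phi)\big)$ from (7) to the cost therefore cannot increase it. By (4), the cost is at least a constant plus
$$
\operatorname{Re}s_0^1+P_1+P_2+\gamma\operatorname{tr}\big((U_1-U_2)^{\mathsf H}H(U_1-U_2)\big),\tag{8}
$$
with equality exactly when all limits in (7) are tight.

The slack constraint gives $U_0=V_{\rm ref}w_0$ for a unit row vector $w_0$. Hence
$$
\operatorname{Re}s_0^1=|V_{\rm ref}^1|^2\operatorname{Re}y_\circ-\operatorname{Re}(V_{\rm ref}^1\bar y_\circ\,w_0w^{\mathsf H}).
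$$
Since $\|w\|\le1$, this is minimal exactly when $w_0=\chi w$. At $W^*$ we also have $(U_1-U_2)(U_1-U_2)^{\mathsf H}=2\theta\Pi$, so the last term of (8) vanishes. Thus $W^*$ minimizes each of the four terms of (8) and makes (7) tight. It is optimal.

**Uniqueness.** Any optimal $W$ must also make (7) tight and minimize all four terms. It therefore satisfies (6) on both stars, $w_0=\chi w$, and $H(U_1-U_2)=0$. In particular, $W$ is determined by $E=W_{12}-W_{12}^*$. Multiplying $H(U_1-U_2)=0$ on the right by $U_2^{\mathsf H}$ and by $U_1^{\mathsf H}$ gives $HE=HE^{\mathsf H}=0$.

The flows to the satellites are the same as at $W^*$. Tightness of (7) then gives $\operatorname{diag}(\tilde yE)=0$, and $(\tilde yE^{\mathsf H})_{\phi\phi}=0$ for $\phi\ge2$. The remaining entry also vanishes, because
$$
0=2\operatorname{tr}(HE^{\mathsf H})=\operatorname{tr}(\Delta\tilde yE^{\mathsf H})+\overline{\operatorname{tr}(\Delta\tilde yE)}=\delta_1(\tilde yE^{\mathsf H})_{11}.
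$$
Lemma 3(b) now applies to $E+E^{\mathsf H}$ and to $\mathrm i(E-E^{\mathsf H})$. Hence $E=0$, which proves property 5.

**Strict feasibility of OPF.** Start with $V_0=V_{\rm ref}$, $V_1=V_2=\mathbf 1$, and $V_\ell=\omega\mathbf 1$ at all satellites. The coupling terms cancel in pairs, so $\sigma_1=\sigma_2=\sigma^0$.

For each $\psi\ge2$, take the two satellites $(\mu,\pm)$ of hub 1 with $\mu\equiv1+\psi$, and change their phase-1 voltages to $\pm z$. Here $|z|=1$ is chosen so that $\overline{y_\circ\xi z}=|y_\circ|\eta(1+\mathrm i)$. After these changes,
$$
\sigma_1^\psi=(\sigma^0)^\psi-2|y_\circ|\eta(1+\mathrm i)\qquad(\psi\ge2).
$$
Since $\sigma^*=\sigma^0+O(\eta^2)$, a small $\eta$ gives $\sigma_1^\psi+\sigma_2^\psi<2(\sigma^*)^\psi$ for all $\psi\ge2$.

Multiply all voltages except $V_0$ by a factor $\alpha\in(\underline V,1)$, close enough to 1 to preserve these inequalities. We can then choose $f\in\mathbb C^m$ with
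$$
\sigma_2^\psi-f^\psi<(\sigma^*)^\psi\ \ \text{for all }\psi,\qquad\sigma_1^\psi+f^\psi<(\sigma^*)^\psi\ \ \text{for }\psi\ge2 .
$$
Replace $V_2$ by $V_1-y_{12}^{-1}\bar f/\alpha$. Then $s_1=\sigma_1+f$. As $\gamma\to\infty$, we have $V_2\to V_1$ and $s_2\to\sigma_2-f$.

Fix $\gamma$ so large that the voltage limits hold strictly and (7) holds strictly with $\sigma^*$ in place of $s^*$. Since $s^*\to\sigma^*$ as $\theta\downarrow0$, a small $\theta$ gives property 4. ∎

### F. Proof of the Corollaries

*Corollary 1.* For $m\ge3$, combine Theorems 1 and 2. For $m\le2$, the gluing in Section V-B with $r=m$ gives $\rho(m)\le2m$.

For the reverse inequality, take two stars and the cost $P_1+P_2$. Join a satellite $\ell$ of the first to a satellite $\ell'$ of the second by $y=y_\circ(I+\xi J_1)$, and attach bus 0 to a third satellite. Let $W^\circ$ satisfy (6) and the slack constraint, with zero blocks between the two stars and between bus 0 and the rest. Fix the injections at $\ell$ and $\ell'$ to their values at $W^\circ$.

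Every optimal $W$ satisfies (6), so $E=W_{\ell\ell'}$ obeys $\operatorname{diag}(Ey^{\mathsf H})=\operatorname{diag}(yE)=0$. For $m=1$ this gives $E=0$. For $m=2$ it gives
$$
E_{11}=-\bar\xi E_{12}=-\xi E_{21},\qquad E_{22}=-\bar\xi E_{21}=-\xi E_{12},
$$
and $\xi^2\ne\bar\xi^2$ again forces $E=0$. Since $W_{\ell\ell}=T_\ell T_\ell^{\mathsf H}$ and $W_{\ell'\ell'}$ are invertible, $\operatorname{rank}W\ge2m$. ∎

*Corollary 2.* Suppose a sequence of instances converging to ours has optimal solutions of rank below $m+r$. A limit point $W'$ of these solutions is feasible for our instance and has rank below $m+r$.

Let $W^\circ$ be strictly feasible. For each $\lambda\in(0,1)$, the matrix $(1-\lambda)W^*+\lambda W^\circ$ is eventually feasible along the sequence, so $W'$ costs no more than it. Letting $\lambda\downarrow0$ shows that $W'$ is optimal, which contradicts uniqueness. ∎

## VI. Discussion and Example

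### A. Discussion

The results measure what non-adjacency provides. When the solution is unique, limits that are not tight can be deleted without changing it. Non-adjacent critical buses then give $\nu\le m$, so the rank is at most $m+1$ for $m\ge3$. One adjacent pair already allows the largest rank possible on any tree.

Non-adjacency does not, however, give rank 1. Keep only bus 0 and the first star of Section V-E, with cost $\operatorname{Re}s_0^1+P_1$ and no injection limits. The flat profile $V_j=V_{\rm ref}$ is strictly feasible, and the critical buses 0 and 1 are not adjacent. Yet Lemma 4 and the slack argument above show that the unique solution has rank $m$. So Theorems 1 and 2 of [1] fail as stated for $m\ge2$. Their proof obtains multipliers from Slater's condition, but the rank-one block $W_{00}$ prevents every feasible $W$ from being positive definite.

A simpler upper bound comes from applying the Barvinok–Pataki count to each $2m\times2m$ line block with its diagonal blocks fixed. It gives $\lfloor\sqrt{2m^2+4m}\rfloor$, which grows like $\sqrt2\,m$ but already equals 5 at $m=3$. For three phases, the main content of Corollary 1 is therefore the lower bound.

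We do not claim that Theorem 1 is sharp for every $\nu<2m$. The extremal instances are designed, and the results do not estimate ranks or optimality gaps on typical feeders.

### B. Illustrative Example

For three phases, take $\Delta=\operatorname{diag}(1,2,3)$ and
$$
\tilde y=\begin{bmatrix}30&-20&-15\\-20&15&12\\-15&12&20\end{bmatrix}
-\mathrm i\begin{bmatrix}300&0&30\\0&300&-60\\30&-60&300\end{bmatrix}.
$$
This line is passive, and $H=30\,xx^{\mathsf H}$ with $x=(1,-1,-1-\mathrm i)^{\mathsf T}$. So $H$ has nullity 2.

A Hermitian $X$ with $HX=0$ is determined by $X_{22}=p$, $X_{33}=q$ and $X_{23}=u+\mathrm iv$. The conditions $(\tilde yX)_{22}=(\tilde yX)_{33}=0$ read
$$
\begin{aligned}
-5p-8u+80v&=0,&-300p+80u+8v&=0,\\
-25q-3u-30v&=0,&-315q+30u-3v&=0.
\end{aligned}
$$
Eliminating $p$ and $q$ gives $70u=599v$ and $113u=-625v$, so $X=0$. Both conclusions of Lemma 3 hold. With this line, Section V-E produces a 15-bus three-phase network whose relaxation has a unique solution, of rank five.

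## VII. Conclusion

For $m\ge3$ phases, linear costs and box limits, the best rank guarantee for the SDP relaxation on radial networks is $m+\lfloor\sqrt{2m-1}\rfloor$. Passive lines, weak coupling and the absence of lower injection limits do not improve it once a single pair of critical buses may be adjacent.
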